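# One degree of freedom per spike: off-the-grid Fourier estimation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure with $k$ spikes in dimension $d$ has $(d+1)k$ parameters. Poon and Peyré proved that the degrees of freedom of the Beurling Lasso (Blasso) is at most this number, and asked how large the gap is. We show that for Fourier sampling in high dimension the gap can be as large as possible. Consider $n=(2f_c+1)^d$ Fourier coefficients made of standard Gaussian noise and a weak signal, and take $\lambda=\alpha\sqrt{d\log d}$ with $0<\alpha<1$. As $d\to\infty$, uniformly in the cut-off $f_c$, both the degrees of freedom and the number of spikes are asymptotic to $(1-\alpha)n$. The factor $d+1$ thus improves to the optimal factor $1+o(1)$. Equivalently, the Blasso uses about $d$ times more spikes than parameter counting requires. Spikes are counted in a largest solution with linearly independent atoms, which is almost surely a sparsest solution when the extended support is finite. For slowly growing $f_c$ we also prove that every solution has a number of spikes proportional to $n$.

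## 1 Introduction

### 1.1 Degrees of freedom and risk estimation

Let $y\sim\mathcal N(\mu,\mathrm{Id}_n)$ and let $\hat\mu$ be a Lipschitz estimator of $\mu$. By Stein's lemma [17], its degrees of freedom is
$$\mathrm{dof}(\hat\mu)=\mathbb E\langle y-\mu,\hat\mu(y)\rangle=\mathbb E\,\mathrm{div}(\hat\mu)(y).$$
Consequently $-n+\|y-\hat\mu\|^2+2\,\mathrm{div}(\hat\mu)(y)$ is an unbiased estimate of the risk, known as SURE. Other noise levels reduce to this one by scaling.

### 1.2 DOF of the Lasso and of the Blasso

Given a smooth map $\varphi$ from a $d$-dimensional domain to $\mathbb R^n$, write $\Phi m=\int\varphi\,dm$. The Blasso [3, 4] is the problem
$$\min_m\ \tfrac12\|\Phi m-y\|^2+\lambda|m|_{TV}$$
over signed measures. All solutions have the same fit $\hat\mu(y)=\Phi m$.

On a finite grid this is the Lasso, whose divergence is almost everywhere the smallest support size of a solution [22, 19, 6]. Off the grid the positions also move with $y$. Poon and Peyré [14] computed the divergence almost everywhere under their assumption (A1), which says that the dual certificate saturates at finitely many points, with invertible Hessians. For a solution with $k$ linearly independent atoms, their formula gives
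$$\mathrm{div}(\hat\mu)(y)\le(d+1)k. \tag{1}$$
They gave conditions for strict inequality, observed a large gap numerically, and left the control of this gap open.

### 1.3 Counting spikes

To control the gap one needs a lower bound on $k$. Support recovery theorems [8, 13] determine $k$ when the solution is a perturbation of a sparse ground truth. They do not apply once the estimator fits a fixed fraction of the noise. In that regime, (1) gives only a lower bound of order $n/d$.

The closest lower bounds of order $n$ that we know come from the moment problem. Di Dio and Kummer [5] construct polynomial moment sequences in many variables whose positive representing measures need almost as many atoms as there are moments. These are worst-case sequences, whereas degrees of freedom concerns typical data.

### 1.4 Contributions

Theorem 1 shows that for Fourier sampling in high dimension, $\mathrm{div}(\hat\mu)(y)=(1+o(1))k$ with high probability. It covers every limiting value of $\mathrm{dof}/n$ in $(0,1)$. Since the divergence is at least $k$, the constant cannot be improved. Theorem 2 bounds the size of the sparsest solution without assuming (A1), and shows that (A1) holds with high probability in part of the range.

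The proof of Theorem 1 has three steps.

- The Blasso asymptotically acts as the linear shrinkage $y\mapsto(1-\alpha)y$ (Proposition 2).
- Nearly all the mass of a solution sits where the certificate is strongly curved (Proposition 3). The positions of these spikes contribute $O(n/\log d)$ to the divergence.
- The other spikes have little mass. A volume comparison shows that their positions contribute $o(n)$, however degenerate their Hessians are (Lemma 1).

Several ingredients are classical. Proposition 1 is a tube formula computation [21]. Kato [11] expressed degrees of freedom through curvature in this way, and tame geometry is used for almost-everywhere statements in [20, 14]. Our volume bound for an absolute convex hull follows Gluskin [9], and turning a transport inequality into a coupling is Marton's argument [12]. The scale $\sqrt{d\log d}$ is familiar from the Kahane–Salem–Zygmund inequality [10].

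### 1.5 Outline

Section 2 sets up the model. Section 3 writes the divergence as $k$ plus a curvature term. Sections 4 and 5 contain the two theorems, and Section 6 compares them with the Lasso on a grid.

## 2 The Blasso on the torus

### 2.1 Fourier measurements

Let $f_c\ge1$, $n=(2f_c+1)^d$ and $\rho=\sqrt{f_c(f_c+1)/3}$. We work on $\Omega=(\mathbb R/2\pi\rho\mathbb Z)^d$, with uniform probability measure $dx$. The choice of period does not affect the Blasso. The entries of $\varphi(x)\in\mathbb R^n$ are
$$n^{-1/2},\qquad\sqrt{2/n}\,\sin(\langle\ell,x\rangle/\rho),\qquad\sqrt{2/n}\,\cos(\langle\ell,x\rangle/\rho),$$
with one $\ell$ from each pair $\pm\ell$ of nonzero points of $\{-f_c,\dots,f_c\}^d$. Thus $\int\varphi\varphi^\top dx=\mathrm{Id}/n$. We identify $z\in\mathbb R^n$ with the trigonometric polynomial $z(x)=\langle z,\varphi(x)\rangle$.

Let $\omega$ be uniform on $\rho^{-1}\{-f_c,\dots,f_c\}^d$. Its coordinates are independent and symmetric, with $\mathbb E\omega_a^2=1$ and $\omega_a^2\le3$. For every real polynomial $p$,
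$$\|p(\partial)\varphi(x)\|^2=\mathbb E|p(i\omega)|^2.$$
In particular $\|\varphi\|=1$ and $D\varphi^\top D\varphi=\mathrm{Id}_d$. For a unit vector $v$, set
$$W_z(x)=\nabla^2z(x)+z(x)\mathrm{Id}_d,\qquad\psi(x,v)=\varphi(x)+\partial_v^2\varphi(x),$$
so that $v^\top W_z(x)v=\langle z,\psi(x,v)\rangle$. The sixth moment of $\langle\omega,v\rangle$ is bounded by an absolute constant. Hence $\psi$ is Lipschitz in $(x,v)$ with an absolute constant.

An orthogonal projector $P$ of rank $j$ satisfies $\mathbb E\,\omega^\top P\omega=j$ and
$$\mathrm{Var}(\omega^\top P\omega)=2\sum_{a\ne b}P_{ab}^2+(\mathbb E\omega_1^4-1)\sum_aP_{aa}^2\le2j.$$
Therefore, for orthonormal $v_1,\dots,v_j$,
$$\sum_{i\le j}\psi(x,v_i)\perp\varphi(x),\qquad\Big\|\sum_{i\le j}\psi(x,v_i)\Big\|^2\le2j. \tag{2}$$

### 2.2 Dual problem and extended support

Let $\mathcal C_t=\{z:\sup_x|z(x)|\le t\}$. The residual $r_y=y-\hat\mu(y)$ is the projection of $y$ onto $\mathcal C_\lambda$, and $r_y/\lambda$ is the dual certificate [8, 14].

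For $r\in\mathcal C_\lambda$, let $\mathcal E(r)=\{x:|r(x)|=\lambda\}$. For $x\in\mathcal E(r)$, put $s(x)=\mathrm{sign}\,r(x)$ and
$$H_r(x)=-s(x)\nabla^2r(x)=\lambda\,\mathrm{Id}-s(x)W_r(x)\succeq0. \tag{3}$$
The normal cone $N(r)$ of $\mathcal C_\lambda$ at $r$ is generated by the vectors $s(x)\varphi(x)$ with $x\in\mathcal E(r)$.

The *extended support* is $\mathcal E_y=\mathcal E(r_y)$. The solutions of the Blasso are the measures on $\mathcal E_y$ with sign $s$ and $\Phi m=\hat\mu(y)$. They all satisfy $\lambda|m|_{TV}=\langle r_y,\hat\mu(y)\rangle$. Define
$$k(y)=\dim\mathrm{span}\{\varphi(x):x\in\mathcal E_y\}.$$
Proposition 1(iv) identifies $k(y)$ with the number of spikes in (1).

### 2.3 Notations and Gaussian tools

Throughout,
$$u=\sqrt{d\log d},\qquad\lambda=\alpha u,\qquad\alpha\in(0,1)\text{ fixed}.$$
Limits are taken as $d\to\infty$, uniformly in $f_c$ unless stated otherwise. We write $o_P$ for convergence in probability, and "with high probability" means with probability tending to one. The letter $C$ denotes absolute constants, and matrix norms are operator norms.

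Divide $\Omega$ into a family $\mathcal Q$ of congruent cubes of diameter at most $1/\log d$, called *cells*. Since $2\pi\rho\le2(2f_c+1)$, we can arrange that
$$|\mathcal Q|\le n(3\sqrt d\log d)^d=n\,e^{(1+o(1))u^2/2}. \tag{4}$$
For a cell $Q$, define the seminorm $[z]_Q=\sup_{x\in Q}\|W_z(x)\|$. By (2), $[z]_Q\le\sqrt2\|z\|$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$. We use four known facts.

- **(T1) Concentration** [2]. If $F$ is 1-Lipschitz, then $\mathbb Ee^{t(F(g)-\mathbb EF(g))}\le e^{t^2/2}$. Hence $\mathbb P(F(g)\ge\mathbb EF(g)+t)\le e^{-t^2/2}$ for $t\ge0$.
- **(T2) Dudley's bound** [2], combined with (T1). Let $R:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz. Let $V$ be an $L$-Lipschitz image of a subset of the unit ball of $\mathbb R^D$, with $\|a\|\le L$ on $V$. Then $\mathbb E\sup_{a\in V}|\langle R(g)-\mathbb ER(g),a\rangle|\le CL\sqrt D$.
- **(T3) Transport** [18]. If $\gamma(B)>0$, then $g$ can be coupled with a random vector $g'\in B$ so that $\mathbb E\|g-g'\|^2\le2\log(1/\gamma(B))$.
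- **(T4) Correlation** [15]. For finitely many symmetric closed convex sets, $\gamma(\bigcap B_i)\ge\prod\gamma(B_i)$.

## 3 Divergence and curvature

In this section $d$ and $f_c$ are fixed. When $\Omega$ is viewed as a product of circles, all the sets considered below are semi-algebraic.

The points of $\mathcal E(r)$ where $H_r$ is invertible are isolated, so there are finitely many of them. By smooth cell decomposition [7, Ch. 7], we can partition $\mathcal C_\lambda$ into finitely many semi-algebraic $C^2$ manifolds $\Sigma$, on each of which these points are $C^2$ functions of $r$.

Let $T_r$ be the tangent space of $\Sigma$ at $r$. For $z\in T_r^\perp$, define the symmetric operator $A_r(z)$ on $T_r$ by
$$\langle A_r(z)h,h\rangle=-\langle z,c''(0)\rangle,$$
where $c$ is a curve in $\Sigma$ with $c(0)=r$ and $c'(0)=h$. This is the shape operator, and it is linear in $z$. If $z\in N(r)$, then $\langle z,c(t)\rangle$ is maximal at $t=0$. So $N(r)\subseteq T_r^\perp$, and $A_r(z)\succeq0$ for $z\in N(r)$.

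**Proposition 1.**

(i) *For Borel $F\ge0$, with $dz$ the Lebesgue measure of $T_r^\perp$,*
$$\int F(y)\,dy=\sum_\Sigma\int_\Sigma\int_{N(r)}F(r+z)\det(\mathrm{Id}+A_r(z))\,dz\,dr.$$

(ii) *If $x\in\mathcal E(r)$ and $H_r(x)\succ0$, then $\mathrm{tr}\,A_r(s(x)\varphi(x))\le\mathrm{tr}\,H_r(x)^{-1}$.*

(iii) *For almost every $y$, with $A=A_{r_y}(\hat\mu(y))$,*
$$\mathrm{div}(\hat\mu)(y)=k(y)+\mathrm{tr}\big(A(\mathrm{Id}+A)^{-1}\big)\ge k(y).$$

(iv) *For almost every $y$, the largest number of spikes in a solution with linearly independent atoms is $k(y)$. If in addition $\mathcal E_y$ is finite, no solution has fewer than $k(y)$ spikes.*

*Proof.* The map $(r,z)\mapsto r+z$ is a bijection from $\{(r,z):r\in\mathcal C_\lambda,\ z\in N(r)\}$ onto $\mathbb R^n$. On the normal bundle of $\Sigma$, moving $r$ by $h\in T_r$ moves $r+z$ by $h+A_r(z)h$ modulo $T_r^\perp$. The Jacobian is therefore $\det(\mathrm{Id}+A_r(z))$, and the area formula gives (i).

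For (ii), follow the point $x(t)$ along $c(t)$, and write $s=s(x)$ and $H=H_r(x)$. We have
$$\langle c(t),\varphi(x(t))\rangle=s\lambda,\qquad D\varphi(x(t))^\top c(t)=0.$$
Differentiating gives $\langle c'(t),\varphi(x(t))\rangle=0$ and $Hx'(0)=sD\varphi^\top h$. Differentiating the first of these again gives
$$\langle A_r(s\varphi(x))h,h\rangle=s\langle h,D\varphi\,x'(0)\rangle=\langle D\varphi^\top h,H^{-1}D\varphi^\top h\rangle.$$
Now take the trace over $T_r$ and use $D\varphi^\top D\varphi=\mathrm{Id}$.

For (iii), note that $\{(r,z):r\in\Sigma,\ z\in N(r)\}$ is a semi-algebraic subset of the $n$-dimensional normal bundle. Its non-interior points form a set of dimension less than $n$, so almost every $y$ comes from an interior point. There $N(r)$ spans $T_r^\perp$, and hence $k(y)=n-\dim T_r$. By the inverse function theorem, the derivative of $y\mapsto r_y$ is $(\mathrm{Id}+A)^{-1}\Pi_{T_r}$, where $\Pi_{T_r}$ is the orthogonal projector. Taking traces in $\hat\mu=y-r_y$ gives (iii).

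For (iv), fix $r$ such that $N(r)$ spans $T_r^\perp$, and let $k=\dim T_r^\perp$. Choose a countable dense subset of $\mathcal E(r)$. Its signed atoms generate a convex cone containing the interior of $N(r)$. Almost every $z\in N(r)$ lies in this interior and avoids the countably many subspaces spanned by fewer than $k$ of these atoms. By Carathéodory's theorem, such a $z$ is a positive combination of exactly $k$ independent signed atoms. If $\mathcal E(r)$ is finite, the dense subset is all of $\mathcal E(r)$, so no shorter representation exists. Integrating with (i) completes the proof. ∎

Part (ii) is of no use where $H_r$ is nearly singular. The next lemma handles such points through their mass alone. Set
$$Y_R=\{y:\|r_y\|\le2\sqrt n,\ \langle r_y,\hat\mu(y)\rangle\le R\}.$$

**Lemma 1.** *Let $\varepsilon,\tau>0$. Let $Y'$ be the set of $y\in Y_n$ for which, with $r=r_y$, one can write $\hat\mu(y)=z_1+z_2$ with $z_1,z_2\in N(r)$ and*
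$$\langle r,z_2\rangle\le n/\tau,\qquad\mathrm{tr}\big(A_r(z_2)(\mathrm{Id}+A_r(z_1+z_2))^{-1}\big)\ge\varepsilon n.$$
*Then $\mathrm{vol}(Y')\le(1+\tau)^{-\varepsilon n}\,\mathrm{vol}(Y_{3n})$.*

*Proof.* Fix $r$ and let $G(z)=\det(\mathrm{Id}+A_r(z))$. The sets $N_R=\{z\in N(r):\langle r,z\rangle\le R\}$ are compact, because the generators of $N(r)$ are unit vectors whose inner product with $r$ is $\lambda$. Let $z_*$ maximize $G$ on $N_{2n}$.

Suppose that $z=z_1+z_2\in N_n$ is as in the statement. The matrix
$$B=(\mathrm{Id}+A_r(z))^{-1/2}A_r(z_2)(\mathrm{Id}+A_r(z))^{-1/2}$$
has eigenvalues in $[0,1]$ and trace at least $\varepsilon n$. Since $1+\tau b\ge(1+\tau)^b$ for $b\in[0,1]$,
$$(1+\tau)^{\varepsilon n}G(z)\le\det(\mathrm{Id}+\tau B)\,G(z)=G(z+\tau z_2)\le G(z_*)\le G(z_*+z).$$
The last two steps use $z+\tau z_2\in N_{2n}$ and $A_r(z)\succeq0$. Translation by $z_*$ maps $N_n$ into $N_{3n}$. Integrate over $z$ and then over $r$, using Proposition 1(i). ∎

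## 4 Degrees of freedom for Fourier sampling in high dimension

**Theorem 1.** *Let $\alpha\in(0,1)$ and $\lambda=\alpha\sqrt{d\log d}$, and let $f_c=f_c(d)\ge1$ be arbitrary. Let $y=\mu+g$ with $\|\mu\|^2\le n\,d^{-d}$. Then, as $d\to\infty$,*
$$\frac{\mathrm{div}(\hat\mu)(y)}n\to1-\alpha\qquad\text{and}\qquad\frac{k(y)}n\to1-\alpha$$
*in probability and in mean. Moreover $\mathbb E\|\hat\mu(y)-(1-\alpha)y\|^2=o(n)$.*

We first record what this means for risk estimation.

**Corollary 1.** *Under the same assumptions, the ratio of $-n+\|y-\hat\mu\|^2+2k(y)$ to the loss $\|\hat\mu-\mu\|^2$ tends to one in probability. If $k(y)$ is replaced by the parameter count $(d+1)k(y)$, the ratio is $(1+o_P(1))\,2d/(1-\alpha)$.*

*Proof.* The loss is $((1-\alpha)^2+o_P(1))n$, and $\|y-\hat\mu\|^2=(\alpha^2+o_P(1))n$. Both claims follow by substituting $k(y)=(1-\alpha+o_P(1))n$. ∎

**Remark 1.** The theorem always covers pure noise. It allows signals of non-negligible energy once $f_c$ is at least of order $d$. No improvement of the factor in (1) can hold for all data. Indeed, for $y=b\varphi(x)$ with $b>\lambda$ we have $k=1$, and the formula of [14] gives the divergence $1+d(1-\lambda/b)$.

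The rest of this section proves Theorem 1.

### 4.1 The fit

We construct nearly optimal dual and primal points. On the dual side, we will also need to lower the polynomial on a few cells that depend on the data. For $\varepsilon\in(0,1]$ and $\mathcal S\subseteq\mathcal Q$, let
$$B_{\mathcal S}=\{z\in\mathcal C_{(1+\varepsilon)u}:|z(x)|\le\varepsilon u\text{ on every cell of }\mathcal S\}.$$

**Lemma 2.** *For fixed $\varepsilon$, we have $\gamma(\mathcal C_{(1+\varepsilon)u})\ge e^{-o(n)}$ and*
$$\mathbb E\,\mathrm{dist}(g,\mathcal C_{(1+\varepsilon)u})^2=o(n),\qquad\mathbb E\max_{|\mathcal S|\le n/u^3}\mathrm{dist}(g,B_{\mathcal S})=o(\sqrt n).$$

*Proof.* By (T2), $\mathbb E\sup_Q|g(x)|\le C\sqrt d=o(u)$ for each cell $Q$. By (T1), for fixed $t>0$,
$$\mathbb P\big(\sup_Q|g(x)|>tu\big)\le e^{-(t^2-o(1))u^2/2}.$$
If $|\mathcal S|\le n/u^3$, then (T4) and (4) give
$$\log\frac1{\gamma(B_{\mathcal S})}\le2|\mathcal Q|e^{-((1+\varepsilon)^2-o(1))u^2/2}+|\mathcal S|=o(n).$$
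By (T3), $\mathbb E\,\mathrm{dist}(g,B_{\mathcal S})^2=o(n)$, uniformly in $\mathcal S$. Taking $\mathcal S=\emptyset$ gives the first two claims.

By (4), the logarithm of the number of admissible $\mathcal S$ is $O((n/u^3)u^2)=o(n)$. Each distance is 1-Lipschitz in $g$. So by (T1), the expected maximum exceeds the largest expectation by $o(\sqrt n)$. ∎

The primal point spreads mass uniformly over the set where $|g(x)|$ is large. The computation is in Appendix A.

**Lemma 3.** *For fixed $\varepsilon\in(0,1/2)$ there is a random measure $m_0$ with*
$$\mathbb E|m_0|_{TV}\le\frac n{(1-\varepsilon)u},\qquad\mathbb E\|\Phi m_0-g\|^2=o(n).$$

**Proposition 2.** *We have $\mathbb E\|r_y-\alpha g\|^2=o(n)$. Consequently, for any solution $m$, each of*
$$u|m|_{TV},\qquad\langle g,\hat\mu(y)\rangle,\qquad\mathrm{div}(\hat\mu)(y)$$
*equals $(1-\alpha)n+o_P(n)$.*

*Proof.* Let $\mathcal P$ be the Blasso objective and let $\mathcal D(z)=\langle z,y\rangle-\frac12\|z\|^2$. For $z\in\mathcal C_\lambda$ and any measure $m'$, the projection inequality and weak duality give
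$$\mathcal D(z)+\tfrac12\|z-r_y\|^2\le\mathcal D(r_y)\le\mathcal P(m').$$
Let $q$ be the projection of $g$ onto $\mathcal C_{(1+\varepsilon)u}$. Take $z=\alpha q/(1+\varepsilon)$ and $m'=(1-\alpha)m_0$. Lemmas 2 and 3, together with $\|\mu\|^2=o(n)$, give
$$\frac{\mathbb E\mathcal P(m')}n\le\frac{\alpha^2}2+\frac{\alpha(1-\alpha)}{1-\varepsilon}+o(1),\qquad\frac{\mathbb E\mathcal D(z)}n=\frac\alpha{1+\varepsilon}-\frac{\alpha^2}{2(1+\varepsilon)^2}+o(1).$$
Both right-hand sides are $\alpha-\alpha^2/2+O(\varepsilon)+o(1)$. Hence $\mathbb E\|r_y-\alpha g\|^2\le(C\varepsilon+o(1))n$, and $\varepsilon$ is arbitrary.

The first two consequences follow from $\hat\mu=y-r_y$ and $\lambda|m|_{TV}=\langle r_y,\hat\mu\rangle$. For the third we use the second-order Stein formula [1, Thm. 2.1]: for Lipschitz $F:\mathbb R^n\to\mathbb R^n$,
$$\mathbb E\big(\langle g,F(g)\rangle-\mathrm{div}F(g)\big)^2=\mathbb E\|F(g)\|^2+\mathbb E\,\mathrm{tr}\big(DF(g)^2\big).$$
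For $F(g)=\hat\mu(\mu+g)$, the right-hand side is $O(n)$. ∎

### 4.2 Curvature of the certificate

Proposition 2 controls the certificate only in mean square, which says little about its Hessians at the spikes. The next lemma gives pointwise control. The idea is that the cheapest way to create a peak of height $u$ at $x_0$ is to shift $g$ by $u\varphi(x_0)$. By symmetry, this shift does not flatten the certificate in any direction.

**Lemma 4.** *Let $\varepsilon_0=\alpha^2/256$. Let $q_g$ be the projection of $g$ onto $\mathcal C_t$, for any $t>0$. For $d\ge d_0(\alpha)$ and every cell $Q$,*
$$\mathbb P\Big(\sup_Q|q_g(x)|\ge(1-\varepsilon_0)u\ \text{ and }\ [r_g]_Q\ge\lambda/4\Big)\le2e^{-(1+\varepsilon_0)u^2/2}.$$

*Proof.* Let $x_0$ be the centre of $Q$ and let $\varphi_0=\varphi(x_0)$. Both projections are odd maps. It therefore suffices to bound by $e^{-(1+\varepsilon_0)u^2/2}$ the probability of the event $B$ in which $|q_g(x)|$ is replaced by $q_g(x)$.

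Suppose this bound fails. By (T3), there is a coupling with
$$g+w\in B,\qquad\mathbb E\|w\|^2\le(1+\varepsilon_0)u^2.$$

*The shift is close to $u\varphi_0$.* Let $e=q_{g+w}-q_g$. Since $\|e\|\le\|w\|$ and $\varphi$ is 1-Lipschitz,
$$(1-\varepsilon_0)u\le\sup_Q|q_g(x)|+\langle e,\varphi_0\rangle+\|w\|/\log d.$$
We have $\mathbb Eq_g=0$, so by (T2) the first term on the right has mean $o(u)$. Thus $\mathbb E\langle e,\varphi_0\rangle\ge(1-\varepsilon_0-o(1))u$.

A projection onto a convex set satisfies $\|e\|^2\le\langle e,w\rangle$, that is, $\|2e-w\|\le\|w\|$. Hence, for large $d$,
$$\mathbb E\langle w,\varphi_0\rangle\ge2\,\mathbb E\langle e,\varphi_0\rangle-\mathbb E\|w\|\ge(1-3\varepsilon_0)u.$$
Expanding the square gives $\mathbb E\|w-u\varphi_0\|^2\le7\varepsilon_0u^2$. The map $y\mapsto[r_y]_Q$ is $\sqrt2$-Lipschitz, so
$$\alpha u/4\le\mathbb E[r_{g+w}]_Q\le\mathbb E[r_{g+u\varphi_0}]_Q+\sqrt{14\varepsilon_0}\,u. \tag{5}$$

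*The shift $u\varphi_0$ has little effect on $W$.* Let $\bar r=\mathbb E\,r_{g+u\varphi_0}$. Since $\mathbb Er_g=0$, we have $\|\bar r\|\le u$. Applying (T2) to the vectors $\psi(x,v)$ with $x\in Q$ gives
$$\mathbb E[r_{g+u\varphi_0}-\bar r]_Q\le C\sqrt d.$$
Signed permutations of the coordinates of $x-x_0$ act orthogonally on $\mathbb R^n$. They preserve $\gamma$, $\mathcal C_\lambda$ and $\varphi_0$, so they fix $\bar r$. The matrix $W_{\bar r}(x_0)$ then commutes with all signed permutation matrices, and is a multiple of the identity. By (2) with $j=d$, its trace is at most $\sqrt{2d}\,u$ in absolute value. Since $\psi$ is Lipschitz,
$$[\bar r]_Q\le u\sqrt{2/d}+Cu/\log d.$$
Therefore $\mathbb E[r_{g+u\varphi_0}]_Q=o(u)$. As $\sqrt{14\varepsilon_0}<\alpha/4$, this contradicts (5) for large $d$. ∎

Call a point $x\in\mathcal E_y$ *irregular* if $\|W_{r_y}(x)\|>\lambda/2$, and let $\mathcal I_y$ be the set of such points. By (3), $H_{r_y}\succeq(\lambda/2)\mathrm{Id}$ on $\mathcal E_y\setminus\mathcal I_y$.

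**Proposition 3.** *Uniformly over all solutions $m$, we have $|m|(\mathcal I_y)=o_P(n/u)$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $q$ be the projection of $g$ onto $\mathcal C_{(1+\varepsilon)u}$. Let $\mathcal S$ consist of two kinds of cells: those where the event of Lemma 4 occurs for $q$, and those where $[r_y-r_g]_Q\ge\lambda/4$.

By (4), the expected number of cells of the first kind is at most $ne^{-(\varepsilon_0-o(1))u^2/2}$. For the second kind, Appendix B shows that
$$\sum_{Q\in\mathcal Q}[z]_Q^2\le9d^2\,8^d\,|\mathcal Q|\,\|z\|^2/n. \tag{6}$$
Since $\|r_y-r_g\|^2\le\|\mu\|^2\le ne^{-u^2}$, there are at most $ne^{-(1-o(1))u^2/2}$ such cells. Thus $|\mathcal S|\le n/u^3$ with high probability.

Let $q'$ be the projection of $g$ onto $B_{\mathcal S}$. By Lemma 2, both $q$ and $q'$ are within $o_P(\sqrt n)$ of $g$. For $z\in\{q,q'\}$, Proposition 2 then gives
$$\int z(x)\,dm(x)=\langle z,\hat\mu(y)\rangle=u|m|_{TV}+o_P(n).$$
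It follows that
$$\int\big((1+\varepsilon)u-|z(x)|\big)\,d|m|(x)\le\varepsilon n+o_P(n),$$
and the integrand is nonnegative.

For $z=q'$, the integrand is at least $u$ on the cells of $\mathcal S$. Now let $x$ be an irregular point in a cell $Q\notin\mathcal S$. Then $[r_g]_Q\ge\lambda/4$, which forces $|q(x)|<(1-\varepsilon_0)u$. So for $z=q$, the integrand at $x$ is at least $\varepsilon_0u$. Adding the two bounds,
$$u\,|m|(\mathcal I_y)\le(1+1/\varepsilon_0)\,\varepsilon n+o_P(n).$$
The error term does not depend on $m$, and $\varepsilon_0$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ proves the claim. ∎

### 4.3 Proof of Theorem 1

By Proposition 2, it remains to show that the trace term in Proposition 1(iii) is $o_P(n)$. Convergence in mean then follows because both ratios lie in $[0,1]$.

We first bound $\mathrm{vol}(Y_{3n})$. Let $V=\{v\in\mathcal C_{2u}:\|v\|\le2\sqrt n\}$. By (T4) and Lemma 2, for large $d$,
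$$\mathrm{vol}(V)\ge(2\pi)^{n/2}\gamma(V)\ge(2\pi)^{n/2}e^{-o(n)}\ge1.$$
The Blaschke–Santaló inequality [16] states that, for a symmetric convex body $V$ with polar $V^\circ$, the product $\mathrm{vol}(V)\,\mathrm{vol}(V^\circ)$ is at most the squared volume of the unit ball. Hence $\mathrm{vol}(V^\circ)\le(2\pi e/n)^n$.

If $y\in Y_{3n}$, its solutions have mass at most $3n/\lambda$. So for $v\in V$,
$$\langle y,v\rangle=\langle r_y,v\rangle+\langle\hat\mu(y),v\rangle\le4n+2u\cdot3n/\lambda\le10n/\alpha.$$
Thus $Y_{3n}\subseteq(10n/\alpha)V^\circ$, and $\mathrm{vol}(Y_{3n})\le(20\pi e/\alpha)^n$.

Fix $\varepsilon>0$ and choose a constant $\tau$ with $(1+\tau)^\varepsilon\ge40\pi e/\alpha$. The density of $y$ is at most one, so Lemma 1 gives $\mathbb P(y\in Y')\le2^{-n}$. By Proposition 2, $y\in Y_n\setminus Y'$ with high probability.

Take a discrete solution $m$ and write $r=r_y$. Let $z_2=\Phi(m|_{\mathcal I_y})$ and $z_1=\hat\mu(y)-z_2$. Both belong to $N(r)$. By Proposition 3, with high probability
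$$\langle r,z_2\rangle=\lambda|m|(\mathcal I_y)\le n/\tau.$$
Since $y\in Y_n\setminus Y'$, this implies $\mathrm{tr}\big(A_r(z_2)(\mathrm{Id}+A)^{-1}\big)<\varepsilon n$. For the other spikes, Proposition 1(ii) gives
$$\mathrm{tr}\big(A_r(z_1)(\mathrm{Id}+A)^{-1}\big)\le\mathrm{tr}\,A_r(z_1)\le\frac{2d}\lambda|m|_{TV}\le\frac{2dn}{\lambda^2}=\frac{2n}{\alpha^2\log d}.$$
So with high probability,
$$0\le\mathrm{div}(\hat\mu)(y)-k(y)\le\varepsilon n+\frac{2n}{\alpha^2\log d}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 5 Non-degeneracy and the sparsest solution

If $\mathcal E_y$ is infinite, a solution could have fewer than $k(y)$ spikes. When $f_c$ grows slowly, at most a constant factor is lost in this way.

**Theorem 2.** *Let $y=g$ and $\lambda=\alpha\sqrt{d\log d}$ with $\alpha\in(0,1)$, and assume $\log f_c=o(\log d)$. Put $j=\lfloor2/\alpha^2\rfloor-1$, and let $k_0(y)$ be the smallest number of spikes in a solution. There is a constant $C_\alpha$ such that, with high probability,*
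$$\mathrm{div}(\hat\mu)(y)\le j\,k_0(y)+C_\alpha\frac n{\log d}.$$
*In particular, every solution has at least $(1-\alpha-o_P(1))\,n/j$ spikes. If $\alpha^2>2/3$, then $j=1$ and (A1) holds with high probability.*

*Proof.* We have $\alpha^2(1+j/2)>1$. Choose $\theta\in(0,1)$ with $(1-\theta)^2\alpha^2(1+j/2)>1$.

*Few small eigenvalues.* Suppose that at some $x\in\mathcal E_y$ the matrix $H_{r_y}(x)$ has orthonormal eigenvectors $v_1,\dots,v_j$ with eigenvalues at most $\theta\lambda$. Let $a=\varphi(x)+\frac12\sum_i\psi(x,v_i)$. By (2) and (3),
$$\|a\|^2\le1+j/2,\qquad|\langle r_y,a\rangle|\ge(1-\theta)(1+j/2)\lambda.$$
For a given cell, consider the supremum of $|\langle r_g,a\rangle|$ over all $x$ in the cell and all orthonormal $j$-frames. By (T2), its mean is $O_j(\sqrt d)=o(u)$. It is $\sqrt{1+j/2}$-Lipschitz in $g$. By (T1), the probability that such an $x$ exists anywhere is at most
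$$|\mathcal Q|\exp\Big(-\big((1-\theta)^2\alpha^2(1+j/2)-o(1)\big)u^2/2\Big).$$
This tends to zero by (4), because $\log n=o(u^2)$.

So with high probability, every $H_{r_y}(x)$ has at most $j-1$ eigenvalues in $[0,\theta\lambda]$. If $j=1$, all points of the compact set $\mathcal E_y$ are non-degenerate extrema. They are then finite in number, which is (A1).

*Bounding the divergence.* By semi-algebraic choice and cell decomposition [7, Ch. 6–7], near almost every $y$ there is a sparsest solution $m=\sum_{i\le k_0}\beta_i\delta_{x_i}$ whose amplitudes and positions are $C^1$ in $y$.

Let $J=D\hat\mu(y)$, so that $\|J\|\le1$ and $\|\mathrm{Id}-J\|\le1$. Write $H_i=H_{r_y}(x_i)$ and $D_i=D\varphi(x_i)$. As in [14], differentiate $\hat\mu=\Phi m$ and $\nabla r_y(x_i)=0$ in a direction $h$:
$$Jh=\sum_i\big(\dot\beta_i\varphi(x_i)+\beta_iD_i\dot x_i\big),\qquad H_i\dot x_i=s(x_i)D_i^\top(\mathrm{Id}-J)h. \tag{7}$$
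Let $U$ be spanned by the atoms $\varphi(x_i)$ and the vectors $D_iv$, where $v$ is an eigenvector of $H_i$ with eigenvalue at most $\theta\lambda$. Then $\dim U\le jk_0$. Let $G_i$ vanish on these eigenvectors and invert $H_i$ on the others, and put
$$B=\sum_i|\beta_i|D_iG_iD_i^\top\succeq0.$$
If $\Pi$ is the projector onto $U^\perp$, then (7) gives $\Pi J=\Pi B(\mathrm{Id}-J)$. Therefore
$$\mathrm{tr}\,J\le\dim U+\mathrm{tr}\,B\le jk_0+\frac{d\,|m|_{TV}}{\theta\lambda}.$$
By Proposition 2, $|m|_{TV}\le n/u$ with high probability. This proves the inequality with $C_\alpha=1/(\theta\alpha)$, and the lower bound on $k_0$ follows from the same proposition. ∎

## 6 Remarks on discretization

It is suggested in [14] that discretized problems over-estimate the continuous degrees of freedom. In the present regime the opposite happens, unless the grid oversamples each axis by a factor $d^{1/2-o(1)}$ or more.

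**Proposition 4.** *In the setting of Theorem 1, fix $\theta\in(0,1)$. Let $\hat\mu_{\mathcal X}$ be the Lasso fit on a deterministic grid $\mathcal X$ with at most $n\,d^{\theta d/2}$ points. Then*
$$\mathrm{dof}(\hat\mu_{\mathcal X})\le\big((1-\alpha/\sqrt\theta)_++o(1)\big)n.$$

*Proof.* Let $\mathcal C_t^{\mathcal X}=\{z:|z(x)|\le t\text{ on }\mathcal X\}$ and take $t=(1+\varepsilon)\sqrt\theta\,u$. Since $|\mathcal X|e^{-t^2/2}=o(n)$, (T4) and (T3) show that the projection $q$ of $g$ onto $\mathcal C_t^{\mathcal X}$ satisfies $\mathbb E\|q-g\|^2=o(n)$. Moreover
$$\|\hat\mu_{\mathcal X}(y)\|=\mathrm{dist}(y,\mathcal C_\lambda^{\mathcal X})\le\|y-\min(1,\lambda/t)\,q\|.$$
Apply Cauchy–Schwarz to $\mathbb E\langle g,\hat\mu_{\mathcal X}\rangle$ and let $\varepsilon\to0$. ∎

## 7 Conclusion

For noisy Fourier data in high dimension, the $dk$ position parameters of the Blasso together carry only $o(k)$ degrees of freedom. This holds even though $k$ is proportional to the number of measurements.

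Three questions remain open. We do not treat $\lambda=o(\sqrt{d\log d})$, and in particular exact interpolation. We prove that the extended support is finite only in the last case of Theorem 2. In that case the excess $\mathrm{div}(\hat\mu)-k$ is $O(n/\log d)$, and we have no matching lower bound.

## Appendix A. Proof of Lemma 3

Let $t=(1-\varepsilon)u$, and let $Z$ be a standard normal variable with density $\gamma_1$. Define
$$w(s)=\frac{\mathrm{sign}(s)\,\mathbf 1_{|s|>t}}{2\gamma_1(t)},\qquad dm_0(x)=n\,w(g(x))\,dx.$$
The bound $\mathbb P(Z>t)\le\gamma_1(t)/t$ gives $\mathbb E|w(Z)|\le1/t$, which proves the first claim. It also gives $\mathbb Ew(Z)^2\le e^{t^2/2}$ for $t\ge2$.

Expand $w=\sum_{j\text{ odd}}w_j\mathrm{He}_j/\sqrt{j!}$ in Hermite polynomials. Since $\int_t^\infty\mathrm{He}_j\gamma_1=\mathrm{He}_{j-1}(t)\gamma_1(t)$, we have
$$w_j=\mathrm{He}_{j-1}(t)/\sqrt{j!},\qquad w_1=1,\qquad\sum_jw_j^2\le e^{t^2/2}.$$
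The identity $\mathrm{He}_{j-1}(t)=\mathbb E(t+iZ)^{j-1}$ and Minkowski's inequality also give $w_j^2\le(t^2+j)^{j-1}\le d^{2j}$ for $3\le j\le d$.

The term $j=1$ contributes $n\int g(x)\varphi(x)\,dx=g$ to $\Phi m_0$. Write $\langle\varphi(x),\varphi(x')\rangle=\prod_a\kappa(x_a-x'_a)$, where
$$\kappa(s)=\mathbb E\cos(\omega_1s)=\frac{\sin((2f_c+1)s/2\rho)}{(2f_c+1)\sin(s/2\rho)}.$$
Let $a_j$ be $2f_c+1$ times the average of $\kappa^j$ over a period. Standard normal variables $Z,Z'$ with correlation $c$ satisfy $\mathbb E\,\mathrm{He}_i(Z)\mathrm{He}_j(Z')=\delta_{ij}\,j!\,c^j$. Hence
$$\frac1n\mathbb E\|\Phi m_0-g\|^2=\sum_{j\ge3\text{ odd}}w_j^2\,a_{j+1}^d. \tag{8}$$

We need two bounds on $a_j$ for even $j\ge4$. First, Parseval's identity for $\kappa^2$ gives
$$a_j\le a_4=\frac23+\frac1{3(2f_c+1)^2}\le\frac{19}{27}.$$
Second, $0\le\kappa(s)\le1-3s^2/8$ for $|s|\le1$, because $\mathbb E\omega_1^4\le3$. The closed form gives $|\kappa(s)|\le1/|s|$ for $1\le|s|\le\pi\rho$. Since $2\pi\rho\ge2f_c+1$, these estimates yield $a_j\le C/\sqrt j$.

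Split the sum (8) at $j=\sqrt d$ and at $j=d/\log d$. The three parts are at most
$$d\cdot d^{2\sqrt d}\Big(\frac{19}{27}\Big)^d,\qquad d\,e^{2d}\big(Cd^{-1/4}\big)^d,\qquad e^{t^2/2}\Big(C\sqrt{\frac{\log d}d}\Big)^d.$$
The first two tend to zero. The third equals $\exp\big(((1-\varepsilon)^2-1+o(1))u^2/2\big)$, which also tends to zero. ∎

## Appendix B. Proof of inequality (6)

On an interval of length at most one, $\sup F^2\le2\,\mathrm{avg}(F^2+F'^2)$. Applying this in each coordinate gives
$$\sup_QF^2\le2^d\sum_{I\subseteq\{1,\dots,d\}}\mathrm{avg}_Q(\partial_IF)^2,\qquad\partial_I=\prod_{a\in I}\partial_a.$$
Let $F$ be an entry of $W_z$. Sum over the cells, and use Parseval's identity together with $\prod_a(1+\omega_a^2)\le4^d$. This gives
$$\sum_Q\sup_QF^2\le8^d|\mathcal Q|\int F^2dx.$$
The $(a,b)$ entry of $W_z$ is obtained from $z$ by the Fourier multiplier $\delta_{ab}-\omega_a\omega_b$, whose modulus is at most 3. So $\int F^2dx\le9\|z\|^2/n$. Summing over the $d^2$ entries proves (6). ∎

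## References

1. P. C. Bellec and C.-H. Zhang, *Second order Stein: SURE for SURE and other applications in high-dimensional inference*, Ann. Statist. 49 (2021); arXiv:1811.04121.
2. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
3. K. Bredies and H. K. Pikkarainen, *Inverse problems in spaces of measures*, ESAIM Control Optim. Calc. Var. 19 (2013).
4. Y. de Castro and F. Gamboa, *Exact reconstruction using Beurling minimal extrapolation*, J. Math. Anal. Appl. 395 (2012).
5. P. J. di Dio and M. Kummer, *The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions*, Math. Ann. 380 (2021); arXiv:1903.00598.
6. C. Dossal, M. Kachour, J. Fadili, G. Peyré and C. Chesneau, *The degrees of freedom of the Lasso for general design matrix*, Statist. Sinica 23 (2013).
7. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
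8. V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math. 15 (2015).
9. E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. 64 (1989).
10. J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press, 1985.
11. K. Kato, *On the degrees of freedom in shrinkage estimation*, J. Multivariate Anal. 100 (2009).
12. K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inform. Theory 32 (1986).
13. C. Poon, N. Keriven and G. Peyré, *Support localization and the Fisher metric for off-the-grid sparse regularization*, AISTATS 2019; arXiv:1810.03340.
14. C. Poon and G. Peyré, *Degrees of freedom for off-the-grid sparse estimation*, arXiv:1911.03577 (2019).
15. T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. 48 (2014).
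16. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
17. C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. 9 (1981).
18. M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996).
19. R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist. 40 (2012).
20. S. Vaiter, C. Deledalle, J. Fadili, G. Peyré and C. Dossal, *The degrees of freedom of partly smooth regularizers*, Ann. Inst. Statist. Math. 69 (2017).
21. H. Weyl, *On the volume of tubes*, Amer. J. Math. 61 (1939).
22. H. Zou, T. Hastie and R. Tibshirani, *On the "degrees of freedom" of the lasso*, Ann. Statist. 35 (2007).
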